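# Replicable Online Learning without a Shared Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahmadi, Bhandari and Blum call an online learner *adversarially replicable* if two of its runs, on independent draws from the same time-varying distributions, take the same actions with high probability. The two runs must share their random seed. We ask what remains when they do not: how short a list of action sequences can a low-regret learner be confined to?

For online linear optimization over the unit ball of any $n$-dimensional norm, the optimal regret with lists of size $L$ is $T\sqrt{n/L}$ up to a factor $O(\log^2 n)$, once $L\ge \mathrm{poly}(n)$ and the horizon $T$ is long. Ordinary regret varies by a factor $\sqrt n$ between norms, but here only the dimension matters. The same rate holds for all $L\ge n$ on the Euclidean ball, up to constants, and for the experts problem, up to logarithms. With iid costs, in contrast, lists of size $n+1$ already allow sublinear regret.

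We also determine how long a shared seed must be. Keeping the regret below $\varepsilon T$ throughout the run takes about $\log_2(n/\varepsilon^2)$ shared bits. If only the final expected regret counts, $\Theta(\log n+\log\log T)$ bits are necessary and sufficient for regret $T^{0.99}$ with $n$ experts. That many bits even allow regret $\widetilde O(\sqrt T)$ for fixed $n$.

## 1 Introduction

A replicable algorithm lets a second laboratory confirm a finding by collecting fresh data and obtaining the very same output. In the definition of Impagliazzo et al. [2022], this requires the second laboratory to reuse the random seed of the first. Ahmadi, Bhandari and Blum [2024] carried the definition to online learning with time-varying inputs. An oblivious adversary fixes distributions $\mathcal D_1,\dots,\mathcal D_T$, and two runs on independent draws from their product must agree in every round. Their algorithms have regret $\widetilde O(T^{5/6})$, and the seed is a random grid or a random noise vector.

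Suppose the seed was never published. Near-certain agreement is then impossible, even for estimating the bias of a coin. Still, if we round the empirical bias to a fixed grid, a large sample almost always gives one of just two values. This weaker guarantee is *list replicability* [Dixon et al., 2023; Chase et al., 2023]. An $n$-dimensional mean can be estimated with a list of size $n+1$, however high the accuracy.

We study the corresponding notion for time-varying inputs. A learner is *adversarially $(L,\delta)$-list replicable* if for all $\mathcal D_1,\dots,\mathcal D_T$ there is a set $\mathcal L$ of at most $L$ action sequences with
$$\Pr\big[(a_1,\dots,a_T)\in\mathcal L\big]\ge 1-\delta .$$
Our question is: **how small can the regret of such a learner be?**

A near-optimal action in hindsight can be chosen from a list of size $n+1$, because it depends only on the average cost. Online there is a new difficulty. Two runs that have disagreed once can never merge, and an adversary who controls the distributions can provoke fresh disagreements again and again.

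*Remark.* For randomized learners we distinguish *expected regret*, measured at time $T$, from *peak regret*, the expected maximum of the regret over all times. They coincide for deterministic learners.

### 1.1 Our Contributions

#### 1.1.1 List-Replicable Online Linear Optimization

Our framework shows that each real number a learner extracts from the costs adds at most one entry to its list. The obvious use of it is to cut time into blocks and read all $n$ coordinates after each block. This is optimal on the Euclidean ball. For costs in the $\ell_1$ ball, however, regret $\varepsilon T$ requires $n/\varepsilon^2$ blocks, so this method gives lists of size $n^2/\varepsilon^2$.

We instead read only $O(\log n)$ numbers per block on average. For every dyadic interval of $k$ blocks, we take $2k$ nonlinear measurements that approximately determine its effect on the perturbed leader.

**Theorem 1.1** (Informal; see Theorem 4.1). *For every norm, $L\ge\mathrm{poly}(n)$ and large $T$, there is a deterministic learner with lists of size $L$ and regret $O(T\sqrt{n/L}\,\log^2 n)$.*

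#### 1.1.2 The Experts Problem

For experts we follow the perturbed leader with noise drawn from a small fixed table. The table is chosen so that every cumulative cost vector creates few near-ties, which bounds both the regret and the list size.

**Theorem 1.2** (Informal; see Theorem 5.1). *For the experts problem there is a learner with lists of size $L$ and peak regret $\widetilde O(T\sqrt{n/L})$.*

If the failure probability is constant and only expected regret counts, exponentially shorter lists are possible. A learner that rarely changes its mind can do badly only when some sequence of experts with few switches beats the best fixed expert. An occasional non-replicable run can track that sequence and recover the loss.

**Theorem 1.3** (Informal; see Theorem 5.3). *For fixed $n$ and $\rho$, there is an adversarially $\rho$-replicable experts algorithm with expected regret $\widetilde O(\sqrt T)$ and $O(\log\log T)$ shared bits.*

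For fixed $n$ and $\rho$, this also improves the $\widetilde O(T^{5/6})$ regret of Ahmadi et al.

#### 1.1.3 Lower Bounds

Our adversary plays a $k$-parameter family of distributions in each block, with $k\ge n/2$. By the Borsuk–Ulam theorem, either some member uses up $\Omega(k)$ list entries, or the learner responds almost identically to two opposite members. In the second case the learner accumulates regret. The main difficulty is to prevent it from earning that regret back in the first case, and we do so by steering the costs against its mean action.

**Theorem 1.4** (Informal; see Theorem 7.1). *For every norm and for the experts problem, lists of size $L\ge n$ force peak regret $\Omega(T\sqrt{n/L})$. The same holds for expected regret when $\delta$ is small. Even for $\delta=1/4$, the expected regret is at least $Te^{-O(L/n)}$.*

Thus no fixed list size permits sublinear regret, whereas $n+1$ does for iid costs (Proposition 6.1). Corollary 7.3 gives the resulting bounds on seed length.

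### 1.2 Further Related Work

Dixon et al. [2023] determine the list size for batch mean estimation and bound the seed length. Hopkins and Moran [2025] relate seed length to global stability for all batch tasks. Their reduction chooses an output after seeing all the data, which an online learner cannot do. The closest sequential work is that of M. Chen et al. [2025], who confine the action sequence of a *stochastic* bandit algorithm to a list. We know of no earlier work on lists or seed length for time-varying distributions.

Several of our tools come from elsewhere.

- Blocking, and the fallback used in Section 6, follow Ahmadi et al. [2024].
- Our rounding rule is an online, binary version of the secluded partitions of Vander Woude et al. [2022]. Its shared-threshold variant follows Dixon et al. [2023].
- The perturbed leader is from Kalai and Vempala [2005], and its analysis by Gaussian smoothing is from Abernethy et al. [2014].
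- Dyadic decompositions are standard in private counting [Dwork et al., 2010]. The table of seeds follows Newman [1991], and tracking is due to Herbster and Warmuth [1998].
- Borsuk–Ulam arguments for batch list replicability appear in Chase et al. [2024] and Blondal et al. [2026].
- Choosing costs from which the learner cannot profit goes back to Abernethy et al. [2008]. L. Chen et al. [2020] use it against learners with few switches. Our learners may switch in every round.

### 1.3 Further Directions & Open Questions

For general norms, our algorithm needs $L\ge(2n)^{14}$, is not computationally efficient, and comes with no explicit bound on the horizon. Can these restrictions be removed, and is any logarithmic factor necessary? For the Euclidean ball and for experts, a horizon polynomial in $L$ suffices. It would be interesting to know the trade-off for shorter horizons.

## 2 Model

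We write $|\cdot|$ for the Euclidean norm, $c_{1:t}=c_1+\dots+c_t$, and $\ell=\log_2(2n)$. From here on, constants hidden in $O$ and $\Omega$ are absolute.

**Online Linear Optimization.** Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual $\|\cdot\|_*$. The cost set $\mathcal C$ is the unit ball of $\|\cdot\|$, and the action set $\mathcal A$ is the unit ball of $\|\cdot\|_*$. In round $t$ the learner picks $a_t\in\mathcal A$, then sees $c_t\in\mathcal C$ and pays $a_t\cdot c_t$.

**Experts Problem.** Here $n\ge2$, $\mathcal C=[0,1]^n$, and $\mathcal A$ is the set of standard basis vectors.

**Regret.** Let $\mathrm{Reg}_t=\sum_{s\le t}a_s\cdot c_s-\min_{a\in\mathcal A}a\cdot c_{1:t}$. The *expected regret* is the supremum of $\mathbb E\,\mathrm{Reg}_T$ over cost sequences, and the *peak regret* is the supremum of $\mathbb E\max_{t\le T}\mathrm{Reg}_t$. For deterministic learners they are equal, because any prefix can be padded with zero costs.

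**List Replicability.** Adversarial $(L,\delta)$-list replicability is defined as in the introduction. The costs $c_t\sim\mathcal D_t$ are independent, and the probability includes the learner's own coins. The *iid* version asks for a list only when $\mathcal D_1=\dots=\mathcal D_T$.

**Shared Bits.** A learner is *adversarially $\rho$-replicable with $b$ shared bits* if, for every product distribution, two runs take identical actions with probability at least $1-\rho$. The runs share $b$ uniform bits. Their costs and any other coins are independent.

**Observation 2.1.** *Such a learner is adversarially $(2^b,\rho)$-list replicable.*

*Proof.* For each seed, put the most likely action sequence on the list. Its conditional probability is at least the conditional probability that two runs agree. ∎

## 3 A General Framework for List-Replicable Online Learning

Split the horizon into $N\le T$ blocks of $B=\lceil T/N\rceil$ rounds, appending zero costs if necessary, so that $NB\le2T$. Let $y_u\in\mathcal C$ be the average cost in block $u$, and let $X_u=y_1+\dots+y_u$.

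A *scheme* has $K$ continuous functions $\mathcal C^N\to[0,1]$, called *queries*, which are fixed in advance. Each query is due at a block boundary and depends only on earlier blocks. When it falls due, its value is rounded to a bit. The action played throughout block $u$ is a fixed function of the bits obtained before that block. We call a value *fractional* if it is neither $0$ nor $1$.

> **Algorithm 1: Staggered Rounding**
>
> Input: $x_1,\dots,x_K\in[0,1]$, one at a time.
>
> For each $k$, let $s$ be the number of ones output so far. Output $1$ if $x_k\ge\frac34-\frac{s}{2K}$, and $0$ otherwise.

All thresholds lie in $(\frac14,\frac34]$, so the values $0$ and $1$ are rounded to themselves.

**Lemma 3.1.** *If $x^*\in[0,1]^K$ has $F$ fractional coordinates, then Algorithm 1 has at most $F+1$ different outputs on inputs with $\|x-x^*\|_\infty<\frac1{4K}$.*

*Proof.* We show by induction that the possible output prefixes of a given length have pairwise different numbers of ones. Suppose this holds before step $k$. The thresholds of these prefixes are then at least $\frac1{2K}$ apart. At most one of them lies in the open interval of radius $\frac1{4K}$ around $x_k^*$, and none does if $x^*_k\in\{0,1\}$.

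Only a prefix with its threshold in this interval can be extended in both ways. Prefixes with thresholds below the interval have more ones and receive a $1$. Those with thresholds above it have fewer ones and receive a $0$. So the counts remain different. The number of prefixes grows by at most one, and only at a fractional coordinate. ∎

**Theorem 3.2.** *Fix a scheme, $\delta>0$ and $b\ge0$. There is $B_0$ such that the following hold for all $B\ge B_0$ and all product distributions, where $F$ is the number of queries that are fractional at $(\mathbb Ey_1,\dots,\mathbb Ey_N)$.*

*(a) If the queries are rounded by Algorithm 1, the action sequence lies in a list of size $F+1$ with probability at least $1-\delta$.*

*(b) If all queries are rounded at the threshold $\frac34-s2^{-b-1}$, for a shared uniform $s\in\{0,\dots,2^b-1\}$, two runs disagree with probability at most $F2^{-b}+2\delta$.*

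*If $\mathcal C\subseteq[-1,1]^n$ and the queries are $\lambda$-Lipschitz in the maximum norm, then $B_0=32\lambda^2K^2\ln(2nN/\delta)$ suffices for (a).*

*Proof.* The queries are uniformly continuous. By Hoeffding's inequality, for large $B$, with probability $1-\delta$ every query differs from its value at the means by less than $\frac1{4K}$. In the Lipschitz case this fails with probability at most $2nN\exp(-B/(32\lambda^2K^2))$. Lemma 3.1 now gives (a).

For (b), use $2^{-b-2}$ in place of $\frac1{4K}$. When both runs are this accurate, they agree unless the threshold is at distance less than $2^{-b-2}$ from one of the $F$ fractional values. Each such value rules out at most one threshold. ∎

**Measurements.** Let $f$ be a continuous function of the past blocks with values in $[f_0,f_1]$. To *measure $f$ to accuracy $\gamma$*, we ask the queries $(f-f_0)/\gamma-j$, clipped to $[0,1]$, for $0\le j<\lceil(f_1-f_0)/\gamma\rceil$. They sum to $(f-f_0)/\gamma$, and at most one is fractional. The bits therefore determine $f$ to within $\gamma$ on every input. Each measurement adds at most one to $F$, whatever its accuracy.

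## 4 List-Replicable Online Linear Optimization

**Theorem 4.1** (Regret and Replicability Guarantees). *Let $\delta\in(0,1)$. There is a deterministic adversarially $(L,\delta)$-list replicable learner with regret*

*(a) $O(T\sqrt{n/L})$ for the Euclidean norm, if $L\ge n$ and $T\ge288L^5\ln(2L/\delta)$;*

*(b) $O(T\ell^2\sqrt{n/L})$ for any norm, if $L\ge(2n)^{14}$ and $T$ is large enough in terms of the norm, $L$ and $\delta$.*

*Proof of (a).* Take $N=\lfloor L/n\rfloor$. Measure every coordinate of $y_1,\dots,y_{N-1}$ to accuracy $1/\sqrt{nN}$, and run online gradient descent on the estimates. Each estimate has Euclidean error at most $1/\sqrt N$, so the regret is $O(B\sqrt N)$. Theorem 3.2(a) applies with $F\le L-1$, $K\le3L^{3/2}$ and $\lambda\le\sqrt L$. ∎

The proof of (b) is in Section 4.3. We first describe an ideal learner, and then show how to imitate it with few measurements.

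### 4.1 Follow the Smoothed Leader

Let $Z$ be a standard Gaussian vector. By Theorem A.1(1), after a change of coordinates we may assume
$$\mathbb E\|Z\|=1,\qquad \mathbb E\|Z\|_*\le W:=C_0n\ell .$$
Since $\sqrt{2/\pi}\,|y|=\mathbb E|y\cdot Z|\le W\|y\|$, every $y\in\mathcal C$ satisfies $|y|\le2W$.

Let $\psi(X)$ be a measurable minimizer of $a\cdot X$ over $\mathcal A$. For $\sigma>0$, the function $\phi(X)=-\mathbb E\|X+\sigma Z\|$ is smooth. Its gradient and Hessian are
$$a(X)=\mathbb E\,\psi(X+\sigma Z)\in\mathcal A,\qquad H(X)=\sigma^{-1}\,\mathbb E\big[\psi(X+\sigma Z)Z^{\top}\big].$$

**Lemma 4.2.** *For all $X,X',y\in\mathbb R^n$:*

1. $\|H(X)y\|_*\le|y|/\sigma$;
2. $\|(H(X)-H(X'))y\|_*\le2|X-X'||y|/\sigma^2$;
3. $\mathbb E\|H(X)Z\|_*\le C_0\ell/\sigma$.

*Moreover, playing $a(X_{u-1})$ in each block $u$ gives regret at most $B(\sigma+2NW/\sigma)$.*

*Proof.* Item 1 follows from $\|\psi\|_*\le1$. The derivative of $H(X)y$ in direction $z$ is
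$$\sigma^{-2}\,\mathbb E\big[\psi(X+\sigma Z)\big((Z\cdot y)(Z\cdot z)-y\cdot z\big)\big],$$
which gives item 2. Item 3 is Theorem A.1(2).

By item 1, $a$ varies by at most $2W/\sigma$ on the segment $[X_{u-1},X_u]$. Hence $a(X_{u-1})\cdot y_u\le\phi(X_u)-\phi(X_{u-1})+2W/\sigma$. Sum over $u$, and use $\phi(0)=-\sigma$ and $\phi(X_N)\le-\|X_N\|$. ∎

### 4.2 Sketching the Change of Action

We use the following standard selection lemma, proved in Appendix B.

**Lemma 4.3.** *Let $\mathcal B$ be the unit ball of a finite-dimensional normed space, and let $\pi$ be a linear map on that space. There is a continuous $\Lambda:\pi\mathcal B\to2\mathcal B$ with $\pi\Lambda(z)=z$.*

The next lemma gains a factor $\sqrt k$ twice, once on the side of the costs and once on the side of the actions.

**Lemma 4.4.** *Let $H=H(X)$ for some $X$, and let $k\ge1$. There is a continuous $f:\mathcal C\to\mathbb R^{2k}$ such that*
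$$f(y)=f(y')\quad\Longrightarrow\quad\|H(y-y')\|_*=O\!\left(\frac{n\ell^2}{k\sigma}\right).$$

*Proof.* The Gaussian widths of $\mathcal C$ and $H^\top\mathcal C$ are $\mathbb E\|Z\|_*\le W$ and $\mathbb E\|HZ\|_*\le h:=C_0\ell/\sigma$. By Theorem A.1(3) there are subspaces $U,V$ of dimension at most $k$ with
$$|x|\le C_0W/\sqrt k\ \text{ on }\mathcal C\cap U^\perp,\qquad |z|\le C_0h/\sqrt k\ \text{ on }H^\top\mathcal C\cap V^\perp .$$

Let $\pi$ be the orthogonal projection onto $U$, take $\Lambda$ from Lemma 4.3, and put $e(y)=y-\Lambda(\pi y)$. This vector lies in $3\mathcal C\cap U^\perp$, so $|e(y)|\le3C_0W/\sqrt k$. By duality, the $\|\cdot\|_*$-distance from $He(y)$ to the subspace $HV$ equals
$$\max\{H^\top x\cdot e(y):x\in\mathcal C,\ H^\top x\perp V\}\le r:=3C_0^2Wh/k .$$

Apply Lemma 4.3 to the ball $r\mathcal A$ and the quotient map modulo $HV$. It gives a continuous $e'(y)\in2r\mathcal A$ with $He(y)-e'(y)\in HV$. Define
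$$f(y)=\big(\pi y,\ He(y)-e'(y)\big)\in U\times HV .$$
If $f(y)=f(y')$, then $H(y-y')=H(e(y)-e(y'))=e'(y)-e'(y')$, which has dual norm at most $4r$. ∎

### 4.3 Proof of Theorem 4.1(b)

The sketch depends on $X$, but queries must be continuous. We therefore freeze the sketch on each cell of a coarse grid and fade it out at the walls. We also shift the grid over time, so that the costs cannot stay near a wall.

Let $m=2^J$ with $n\le m<2n$, and set
$$P=nm,\qquad G=5P^2mW,\qquad \sigma=\ell\sqrt{nL}.$$
Let $N$ be the largest multiple of $Pm$ with $N(2J+1)<L$, so that $N=\Omega(L/\ell)$. Group the blocks into *epochs* of $m$ blocks. The *walls* of epoch $e$ are the hyperplanes on which some coordinate lies in $G(e/P+\mathbb Z)$. They cut $\mathbb R^n$ into cubes of side $G$.

> **Algorithm 2: Follow the Smoothed Leader with Sketched Updates**
>
> 1. At the start of an epoch, measure all $n$ coordinates of the current sum $X$ of block averages. Let $\chi$ be the distance from $X$ to the walls, and let $z$ be the center of a cube containing $X$.
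> 2. When a dyadic interval $I$ of $k<m$ blocks within the epoch ends, measure the $2k$ coordinates of $\chi\, f_{z,k}\big(\frac1k\sum_{u\in I}y_u\big)$. Here $f_{z,k}$ is the map of Lemma 4.4 for $H(z)$.
> 3. Before block $u$, use a fixed rule to pick $y'_1,\dots,y'_{u-1}\in\mathcal C$ whose measured quantities are all within the accuracy $\gamma$ of the estimates so far. Play $a(y_1'+\dots+y'_{u-1})$.

Step 3 is possible because the true sequence qualifies. We choose $\gamma$ below.

*Replicability analysis.* The measured functions are continuous, since $\chi$ vanishes on the walls and only finitely many cubes are reachable. Each epoch makes at most $n+2mJ$ measurements, so there are at most $N(2J+1)<L$ in total. Theorem 3.2(a) applies.

*Regret analysis.* Write $X'_{u-1}=y'_1+\dots+y'_{u-1}$ and $\mathrm{err}_u=\|a(X_{u-1})-a(X'_{u-1})\|_*$. Call an epoch *good* if $\chi\ge1$ for the true sequence.

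Suppose first that $u$ lies in a good epoch and that $y,y'$ have exactly equal measured quantities before block $u$. They then start the epoch at the same $X$ and have the same sketches. Let $Y=X_{u-1}-X$ and $Y'=X'_{u-1}-X$. The elapsed part of the epoch is a union of at most $J$ dyadic intervals, so Lemma 4.4 gives
$$\|H(z)(Y-Y')\|_*=O(n\ell^3/\sigma).$$
The segment $[X+Y,X+Y']$ has length at most $4mW$ and lies within distance $2\sqrt nG$ of $z$. By Lemma 4.2(2),
$$\mathrm{err}_u\le\|H(z)(Y-Y')\|_*+16\sqrt n\,GmW/\sigma^2 .$$
Since $\sqrt nGm=O(n^{7.5}\ell)=O(\sigma)$, we get $\mathrm{err}_u\le\Delta$ for some $\Delta=O(n\ell^3/\sigma)$.

Now consider the pairs $(y,y')$ for which the epoch is good and $\mathrm{err}_u\ge2\Delta$. They form a compact set on which the measured quantities never all coincide. So for small enough $\gamma$, every such pair differs by more than $2\gamma$ in some measured quantity. Fix $\gamma\le 1/(2\sqrt n)$ with this property for all $u$. The algorithm then has $\mathrm{err}_u\le2\Delta$ in good epochs.

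In any epoch, $|X_{u-1}-X'_{u-1}|\le2\gamma\sqrt n+4mW\le5mW$, so $\mathrm{err}_u\le5mW/\sigma$. During $P$ consecutive epochs, each coordinate moves by at most $2PmW$. Parallel walls belonging to two of these epochs are at least $G/P=5PmW$ apart. Each coordinate therefore spoils at most one of the $P$ epochs, and the fraction of bad epochs is at most $n/P=1/m$.

The average of $\mathrm{err}_u$ is thus $O(n\ell^3/\sigma)$. By Lemma 4.2, the regret is
$$O\!\left(T\Big(\frac{\sigma}{N}+\frac{n\ell^3}{\sigma}\Big)\right)=O\!\left(T\ell^2\sqrt{n/L}\right).\qquad∎$$

## 5 Experts

### 5.1 Follow the Perturbed Leader with a Noise Table

**Theorem 5.1.** *If $L\ge n$ and $T\ge128L^3\ln(2L/\delta)$, there is an adversarially $(L,\delta)$-list replicable experts algorithm with peak regret $O\big(T\sqrt{n\ell\ln(2L)/L}\big)$.*

Given noise vectors $Z^1,\dots,Z^M\in\mathbb R^n_{\ge0}$, define
$$\mathrm{gap}^j_i(X)=X(i)-Z^j(i)-\min_{i'}\big(X(i')-Z^j(i')\big),\qquad \nu^j_g(X)=\#\{i:\mathrm{gap}_i^j(X)\le g\}-1 .$$
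Thus $\nu^j_g$ counts the near-ties with the perturbed leader.

> **Algorithm 3: Follow the Perturbed Leader with a Noise Table**
>
> Draw $j\in[M]$ uniformly. Before block $u$, round the $n$ queries $(1-\mathrm{gap}_i^j(X_{u-1}))_+$. Play the first expert whose bit is $1$.

Such an expert exists, because the query of a leader equals $1$.

**Lemma 5.2.** *Let $\sigma\ge8$ and $s\ge n\ln(N+1)$ be integers, and let $M=\sigma s$. There is a table with $\frac1M\sum_j\max_iZ^j(i)\le2\sigma\ell$ and $\sum_j\nu_1^j(X)\le10s$ for all $X\in[0,N]^n$.*

*Proof.* Draw all entries independently from the exponential distribution with mean $\sigma$. The expected maximum of a row is at most $\sigma\ell$, so the first property holds with probability at least $1/2$.

Fix $X$, $j$ and $1\le k<n$. Condition on which $k$ experts have the largest scores $Z^j(i)-X(i)$, and on all the other scores, the largest of which is $v$. The event $\nu_2^j(X)\ge k$ requires each of the top $k$ scores to be at most $v+2$. By independence and memorylessness, this has probability at most $(2/\sigma)^k$. Hence
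$$\mathbb E\,2^{\nu_2^j(X)}\le1+\sum_{k\ge1}2^{k-1}(2/\sigma)^k\le e^{4/\sigma},\qquad \Pr\Big[\sum_j\nu_2^j(X)\ge10s\Big]\le e^{4s}2^{-10s}.$$
A union bound over the at most $e^s$ integer points of $[0,N]^n$ leaves failure probability below $1/2$. Finally, $\nu_1^j(X)\le\nu_2^j(\lfloor X\rfloor)$ for every real $X$. ∎

*Proof of Theorem 5.1.* Let $N=\lfloor L/(52n\ln(2L))\rfloor$. If $N<\ell$, the claimed bound is $\Omega(T)$ and a fixed expert suffices. Otherwise let $\sigma$ and $s$ be the least powers of two that are at least $8\sqrt{N/\ell}$ and $n\ln(N+1)$, and use the table of Lemma 5.2.

*Replicability analysis.* Each row $j$ defines a scheme with $K=nN\le L$ and $\lambda=2$. At the means, it has at most $\sum_u\nu_1^j(\mathbb EX_{u-1})$ fractional queries. The union over $j$ of the lists from Theorem 3.2(a) has size at most $M+10sN\le26sN\le L$.

*Regret analysis.* Consider the imaginary learner that plays the perturbed leader of $X_u$ in block $u$. By the be-the-leader inequality [Kalai and Vempala, 2005], its regret at every block boundary is at most $B\max_iZ^j(i)$. If $\nu_1^j(X_{u-1})=0$, Algorithm 3 plays the same expert in block $u$. Otherwise it pays at most $B$ more. The regret grows by at most $B$ inside a block, so averaging over $j$ bounds the peak regret by
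$$B\,(1+2\sigma\ell+10N/\sigma)=O\big(T\sqrt{\ell/N}\big).\qquad∎$$

### 5.2 Expected Regret with Few Shared Bits

**Theorem 5.3.** *For all $n,T\ge2$ and $\rho\in(0,1)$, there is an adversarially $\rho$-replicable experts algorithm with $O(\log(n/\rho)+\log\log T)$ shared bits and expected regret $\sqrt T\cdot\mathrm{poly}(n,1/\rho,\log T)$.*

This algorithm uses no blocks. Its parameters are
$$D=\sqrt T\ln(nT),\quad J=\lceil\log_2T\rceil,\quad \eta=\frac\rho{32},\quad r=\frac{\ln n}\eta,\quad \gamma=\frac{\eta}{(r+1)(J+1)},\quad F=\frac{4nJ\ln(T+1)}\gamma .$$
Let $M$ be the least power of two that is at least $\max\{4F/\rho,\,n^2/\eta\}$. Put $\xi=\sqrt{2T\ln(16nT/\rho)}$ and $\kappa=8M\xi/\gamma$. Let $\alpha$ be the power of two in $(\rho/4,\rho/2]$.

Let $m_t$ be the least cost of a sequence of experts in the first $t$ rounds, when each switch costs an extra $D$, with $m_0=0$. Define
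$$x_t(i)=c_{1:t}(i)-m_t\ge0,\qquad v_t(i)=\kappa+\max_{s\le t}x_s(i).$$
Each $v_t(i)$ is nondecreasing in $t$, with steps at most $1$. Switching to expert $i$ after round $s$ shows that $x_t(i)\ge x_s(i)-D$ for $s\le t$. Therefore
$$d_t(i):=v_t(i)-\kappa-x_t(i)\in[0,D].$$

> **Algorithm 4: Lazy Weights with Occasional Tracking**
>
> Shared randomness: a coin of bias $\alpha$, a uniform $\theta\in\{0,\frac1{2M},\dots,\frac{M-1}{2M}\}$, and a uniform $j\in[M]$.
>
> *On heads (tracking).* Using private coins, run Hedge with rate $1/\sqrt T$ over all expert sequences in $[n]^T$, with prior proportional to $(nT)^{-\#\text{switches}}$.
>
> *On tails (lazy weights).*
> 1. When a dyadic interval $I=(s,s']\subseteq[T-1]$ ends, compute $\Delta_I(i)=\ln\frac{v_{s'}(i)}{v_s(i)}$ and round it to $\gamma\lfloor\Delta_I(i)/\gamma+\theta\rfloor$.
> 2. In round $t$, split $[t-1]$ into at most $J$ dyadic intervals by binary expansion. Let $g_t(i)$ be the sum of their rounded increments, and let $\hat p_t(i)\propto e^{-(r+1)g_t(i)}$.
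> 3. Round $\hat p_t$ down to multiples of $1/M$ and give the remainder to its first largest coordinate, obtaining $p_t$. Play the least $i$ with $p_t(1)+\dots+p_t(i)\ge j/M$.

*Proof of Theorem 5.3.* The seed has $\log_2(1/\alpha)+2\log_2M$ bits, as required. Dyadic intervals of the same length are disjoint, and there are at most $J$ lengths. This gives the following count.

(∗) For any coordinatewise nondecreasing sequence in $[\kappa,\kappa+T]^n$, at most $F$ pairs $(I,i)$ have logarithmic increment at least $\gamma/4$.

*Replicability analysis.* Changing one cost vector changes $v_t(i)$ by at most $2$. By McDiarmid's inequality, with probability at least $1-\rho/8$ we have $|v_t(i)-\mathbb Ev_t(i)|<\xi$ for all $t,i$. Let $\Delta^*_I(i)$ be the increments computed from the sequence $\mathbb Ev_t$. On this event,
$$|\Delta_I(i)-\Delta^*_I(i)|<2\xi/\kappa=\gamma/(4M).$$
Pairs with $\Delta_I^*(i)<\gamma/4$ are then rounded to $0$. By (∗) at most $F$ other pairs remain. For each of them, all but at most one value of $\theta$ determine the rounding. So two runs disagree with probability at most $\alpha+2\cdot\rho/8+F/M\le\rho$.

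*Regret analysis.* Fix the costs and let $V=\min_ix_T(i)\ge0$. The best expert pays $m_T+V$. The unnormalized prior of the tracker has total mass at most $en$, so by Theorem A.2 its expected cost is at most $m_T+2D$. Its expected regret is therefore at most $2D-V$.

For the lazy learner, fix $\theta$. Its expected regret over $j$ is
$$\sum_tp_t\cdot(x_t-x_{t-1})-V=\sum_tp_t\cdot(v_t-v_{t-1})-\sum_tp_t\cdot(d_t-d_{t-1})-V .$$
By (∗), at most $F$ rounded increments are nonzero. Each is used during one contiguous range of rounds, so $p_t$ changes at most $2F$ times. The sum involving $d_t$ telescopes between changes and contributes at most $(2F+1)D$.

For the first sum, let $\Psi(v)=(\sum_iv(i)^{-r})^{-1/r}\le\min_iv(i)$. We have $\partial_i\Psi=(\Psi/v(i))^{r+1}$. The numbers $(\Psi/v(i))^r$ sum to $1$, so convexity gives $\sum_i\partial_i\Psi\ge n^{-1/r}=e^{-\eta}$. For every $v$ on the segment $[v_{t-1},v_t]$,
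$$|g_t(i)-\ln(v(i)/\kappa)|\le J\gamma+1/\kappa\le\eta/(r+1).$$
Hence $\hat p_t\le e^{3\eta}\nabla\Psi(v)$ coordinatewise, and $p_t\le(1+n^2/M)\hat p_t\le e^{4\eta}\nabla\Psi(v)$. Integrating along the segments, on which all coordinates are nondecreasing, gives
$$\sum_tp_t\cdot(v_t-v_{t-1})\le e^{4\eta}\Psi(v_T)\le(1+\rho/4)(\kappa+D+V).$$

The lazy learner thus has expected regret at most $2\kappa+(2F+3)D+\rho V/4$. Since $\alpha>\rho/4$, the tracker's term $-\alpha V$ cancels the last term. The overall expected regret is at most $2\kappa+(2F+5)D$. ∎

## 6 iid List Replicability

For comparison, we record that iid costs need only the list size of batch mean estimation.

**Proposition 6.1.** *For every norm and for the experts problem, for all $\varepsilon,\delta>0$ and large $T$, there is an iid $(n+1,\delta)$-list replicable learner whose peak regret on arbitrary cost sequences is at most $\varepsilon T$.*

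*Proof.* Play a fixed action for $\lceil\sqrt T\rceil$ rounds. Measure the $n$ coordinates of the average cost to accuracy $\gamma$, and from then on play a best response to the estimate. If the regret ever exceeds $\varepsilon T/2$, switch permanently to gradient descent or Hedge, whose peak regret is $o(T)$. This gives the regret bound.

Suppose the costs are iid with mean $\mu$. With probability tending to $1$, uniformly in the distribution, the estimate is within $2\gamma$ of $\mu$ in each coordinate and $\max_t\|c_{1:t}-t\mu\|_\infty\le\gamma T$. The regret then stays below a multiple of $\gamma T+\sqrt T$, with a constant depending only on $\mathcal A$. For small $\gamma$ and large $T$, no switch occurs on this event. The $n$ measurements give a list of size $n+1$, as in Theorem 3.2(a). ∎

## 7 Lower Bounds for List-Replicable Regret Minimization

**Theorem 7.1.** *There is an absolute constant $\alpha_0>0$ with the following property. Consider an adversarially $(L,\delta)$-list replicable learner, for any norm or for the experts problem, with $L\ge n$ and $\delta\le1/4$.*

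*(a) Its peak regret is $\Omega(T\sqrt{n/L})$.*

*(b) If $\delta\le\alpha_0\sqrt{n/L}$, its expected regret is $\Omega(T\sqrt{n/L})$.*

*(c) In all cases, its expected regret is $\Omega(Te^{-88L/n})$.*

It suffices to treat norms. Given $c\in[-1,1]^{\lfloor n/2\rfloor}$, assign the costs $(1\pm c(i))/2$ to the $i$-th pair of experts, and the cost $1/2$ to any leftover expert. An experts algorithm then plays the $\ell_\infty$ game in dimension $\lfloor n/2\rfloor$, with no larger lists and twice the regret. Also, a fixed unit cost vector with independent random signs forces expected regret $\Omega(\sqrt T)$ on every learner. This will handle short horizons.

### 7.1 Branching and Blind Blocks

We may assume $\delta>0$. The adversary chooses means $\mu_t\in\frac12\mathcal C$ and draws $c_t$ uniformly from $\mu_t+\zeta\mathcal C$, where $\zeta\in(0,\frac12]$ is as small as we like. The law of $(a_1,\dots,a_t)$ then depends only on $\mu_1,\dots,\mu_{t-1}$, and it does so continuously in total variation. Our choices will depend on these laws and never on the realized actions, so the adversary is oblivious.

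For an action prefix $w$, let $p(w)$ be its probability. Set $\theta=\delta/L$ and
$$Q_s=\sum_{w\text{ of length }s}(p(w)-\theta)_+ .$$
Then $Q_s$ is nonincreasing in $s$, and $Q_0\le1$. However the distributions are completed, the list gives $Q_T\ge1-\delta-L\theta=1-2\delta$.

A run is *live at time $s$* if $p(a_1,\dots,a_s)>2\theta$. A live run was also live at all earlier times. The list shows that
$$\Pr[\text{live at }s]\ge1-\delta-2L\theta=1-3\delta\ge\tfrac14 .\tag{1}$$

Fix an integer $k\ge1$. Call a block $(s,s']$ *branching* if $Q_s-Q_{s'}>k\theta/10$. Since $Q$ drops by at most $2L\theta$ in total, **at most $20L/k$ disjoint blocks are branching**. For $t\in(s,s']$, write $\bar a_t=\mathbb E[a_t\mid\text{live at }s]$. Let $\mathbb B^k$ be the Euclidean unit ball of $\mathbb R^k$.

**Lemma 7.2.** *Fix $\mu_1,\dots,\mu_s$, and let $\mu_{s+1},\dots,\mu_{s'}$ depend continuously on $v\in\mathbb B^k$. If no $v$ makes the block branching, then there is a unit vector $v$ with*
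$$\|\bar a_t(v)-\bar a_t(-v)\|_*\le k/L\qquad\text{for all }t\in(s,s'].$$

In this case we call the block *blind*.

*Proof.* We approximate the law of the actions by a point of a low-dimensional polyhedron. For a live prefix $w$ of length $s$ and a continuation $z$ through the block, put
$$\omega_v(w,z)=(p_v(wz)-\theta)_+,\qquad d_v(w)=p(w)-\theta-\sum_z\omega_v(w,z)\ge0 .$$
The number $d_v(w)$ is the contribution of $w$ to $Q_s-Q_{s'}$, so $\sum_wd_v(w)\le k\theta/10$.

Add a dummy continuation $\bot$ with $\omega_v(w,\bot)=(d_v(w)-\theta)_+$. The weights $\omega_v(w,\cdot)$ now have total between $p(w)-2\theta>0$ and $p(w)$. Rescale them to total $p(w)$, and call the result $q_v(w,\cdot)$. By compactness and continuity in total variation, only finitely many pairs $(w,z)$ ever have positive weight. Hence $v\mapsto q_v$ is a continuous map into a finite product of simplices, one for each live $w$.

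*The approximation is accurate.* We claim that $q_v(w,\cdot)$ is within total variation $2d_v(w)$ of the true measure, of mass $p(w)$, on the continuations of $w$. Abbreviate $d=d_v(w)$. If $j$ true continuations have positive weight, then $d\ge(j-1)\theta$.

- If $d<\theta$, then $j=1$ and $\bot$ has no weight. So $q_v(w,\cdot)$ sits on a single continuation, whose true mass is $p(w)-d$.
- If $d\ge\theta$, both measures dominate the weights of the true continuations. These have total $p(w)-\theta-d\ge p(w)-2d$.

*The approximation is low-dimensional.* The support of $q_v(w,\cdot)$ has size $j+\mathbf 1[d>\theta]\le1+2d/\theta$. So $q_v$ lies in a face of the product of dimension at most $k/5$.

If $k\le4$, this face is a vertex, and $q_v$ is constant because $\mathbb B^k$ is connected. If $k\ge5$, then $q_v-q_{-v}$ always lies in one of finitely many linear subspaces of dimension at most $2k/5+1\le k-1$. A generic linear map $A$ into $\mathbb R^{k-1}$ is injective on each of them. The Borsuk–Ulam theorem gives a unit vector $v$ with $Aq_v=Aq_{-v}$.

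In both cases $q_v=q_{-v}$ for some unit $v$. The two true measures, restricted to live runs, are then within total variation $4k\theta/10$. By (1), the conditional laws are within $1.6k\theta\le k/(2L)$. As $\mathcal A$ has diameter $2$, the means are within $k/L$. ∎

### 7.2 Proof of Theorem 7.1(a) and (b)

Take $E$, $\Pi$, $k\ge n/2$ and $\beta$ from Theorem A.1(4). Choose any inner-product norm $|\cdot|_0\le\|\cdot\|$ on $E$, and define
$$|x|_E^2=\tfrac12\big(|\Pi x|^2+|x|_0^2\big).$$
This is an inner-product norm with $|\Pi x|/2\le|x|_E\le\|x\|$. Lemma 4.3 gives a continuous $\lambda:\mathbb B^k\to\mathcal C\cap E$ with $\Pi\lambda(v)=\beta v/2$. Therefore
$$|\lambda(v)-\lambda(-v)|_E\ge\beta/2\qquad\text{for unit }v.\tag{2}$$

Set
$$N=\lceil40L/k\rceil,\quad B=\lfloor T/N\rfloor,\quad \sigma=B\sqrt N,\quad \alpha=\beta/32,\quad \kappa=\frac{\alpha^2}{8\sqrt N}.$$
We have $k/(L\kappa)=O(\sqrt{k/L})$. After multiplying $L$ by an absolute constant, we may therefore assume $k/(L\kappa)\le\beta^2/16$. If $T<N$, then $T\sqrt{n/L}=O(\sqrt T)$ and we are done. Otherwise $\sigma=\Omega(T\sqrt{n/L})$.

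**One block.** Consider a block $(s,s+B]$. For $v\in\mathbb B^k$, define successively for each $t$ in the block
$$g_t(x)=\bar a_t\cdot x+\frac{\langle\mu_{1:s},x\rangle_E}{\sigma},\qquad u_t=\arg\max_{u\in\mathcal C\cap E}\big(g_t(u)-\kappa|u|_E^2\big),\qquad \mu_t=\frac{\lambda(v)+u_t}{4}.$$
This is well defined, because $\bar a_t$ depends only on earlier means. Let $u,u'$ be the maximizers for two mean actions $\bar a,\bar a'$. Adding the two strong concavity inequalities gives
$$2\kappa|u-u'|_E^2\le(\bar a-\bar a')\cdot(u-u')\le2\|\bar a-\bar a'\|_* .\tag{3}$$
In particular, by induction on $t$, the means depend continuously on $v$.

Comparing $u_t$ with the feasible point $-\lambda(v)$ shows that $g_t(\mu_t)\ge-\kappa/4$. Let $Y$ be the sum of the means in the block, and let $\Phi(x)=|x|_E^2/(2\sigma)$. The *score* of the block is
$$\Gamma:=\sum_t\bar a_t\cdot\mu_t+\Phi(\mu_{1:s}+Y)-\Phi(\mu_{1:s})=\sum_tg_t(\mu_t)+\frac{|Y|_E^2}{2\sigma}\ge-\frac{B\kappa}4+\frac{|Y|_E^2}{2\sigma}.\tag{4}$$

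If some $v$ makes the block branching, the adversary uses it. Otherwise it takes $v$ from Lemma 7.2. By (3), $|u_t(v)-u_t(-v)|_E\le\beta/4$ for all $t$. Together with (2), this gives $|Y(v)-Y(-v)|_E\ge B\beta/16$. The adversary uses whichever of $\pm v$ has $|Y|_E\ge\alpha B$.

**All blocks.** The adversary continues for $N$ blocks, but halts early at the first block boundary $s$ with $|\mu_{1:s}|_E\ge\sigma$. Call the halting time $t^*$, and make all later costs zero. Let $\tau$ be the first block boundary at which the run is not live, or $t^*$ if that is earlier. By (1), $\Pr[\tau<t^*]\le3\delta$.

Let $w_u\in[\frac14,1]$ be the probability of being live at the start of block $u$. For $t$ in that block, $c_t$ is independent of the pair consisting of this event and $a_t$. Hence
$$\mathbb E\Big[\sum_{t\le\tau}a_t\cdot c_t+\Phi(\mu_{1:\tau})\Big]=\sum_uw_u\Gamma_u .$$
Always $|\mu_{1:\tau}|_E\le\sigma+B/2\le3\sigma/2$, so $\Phi(\mu_{1:\tau})\le\frac34|\mu_{1:\tau}|_E$. The best fixed action pays $-\|c_{1:\tau}\|\le-|\mu_{1:\tau}|_E+\zeta T$. Therefore
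$$\mathbb E\,\mathrm{Reg}_\tau\ge\sum_uw_u\Gamma_u+\tfrac14\,\mathbb E|\mu_{1:\tau}|_E-\zeta T .$$

The negative terms in (4) contribute at most $NB\kappa/4=\alpha^2\sigma/32$ in absolute value. There are two cases.

- If the adversary halts early, then $\frac14\mathbb E|\mu_{1:\tau}|_E\ge\sigma/16$.
- Otherwise at least $N/2$ blocks are blind. Their positive terms contribute at least $\frac N2\cdot\frac14\cdot\frac{\alpha^2B^2}{2\sigma}=\alpha^2\sigma/16$.

In both cases $\mathbb E\,\mathrm{Reg}_\tau\ge\alpha^2\sigma/32-\zeta T$, which is $\Omega(T\sqrt{n/L})$ for small $\zeta$. This proves (a).

For (b), note that $\mathrm{Reg}_T=\mathrm{Reg}_{t^*}$ and that one round changes the regret by at most $2$. So $\mathbb E\,\mathrm{Reg}_T\ge\mathbb E\,\mathrm{Reg}_\tau-6\delta T$, and (b) follows for small enough $\alpha_0$. ∎

### 7.3 Proof of Theorem 7.1(c)

We use rapidly growing blocks, so that earlier gains are negligible. Take $k=n$ and $N=\lfloor20L/n\rfloor+1$, so that $65^N\le e^{88L/n}$. If $T<65^N$, the $\Omega(\sqrt T)$ bound suffices. Otherwise give block $u\le N$ the length $65^{u-1}\lfloor T/65^N\rfloor$.

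Within a block use the constant mean $\mu(v)=v|v|/(2\|v\|)$, with $\mu(0)=0$. Choose a branching $v$ for as long as one exists. Not all $N$ blocks can branch, so we reach a blind block $(s,s+B]$, and $s\le B/64$. Take the unit vector $v$ from Lemma 7.2. Consider the two continuations $\pm v$, each followed by zero costs.

Let $w\ge1/4$ be the probability of being live at $s$. Averaged over the two signs, live runs contribute at least $-wn/(4L)\ge-w/4$ to the expected cost of each round in the block. The other runs contribute at least $-(1-w)/2$. The first $s$ rounds cost at least $-s$, and the best fixed action pays at most $-B/2+s+\zeta T$. So for one of the signs the expected regret is at least
$$wB/4-2s-\zeta T\ge B/32-\zeta T .$$
For small $\zeta$ this is $\Omega(T\,65^{-N})$. ∎

### 7.4 The Number of Shared Bits

**Corollary 7.3.** *Consider adversarially $\frac14$-replicable learners.*

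*(a) Let $\varepsilon$ be below an absolute constant, and let $T$ be large. The least number of shared bits that permits peak regret $\varepsilon T$ is $\log_2(n/\varepsilon^2)\pm O(1)$ for the Euclidean norm. It is $\log_2(n/\varepsilon^2)\pm O(\log\log(n/\varepsilon))$ for the experts problem, and for every norm when $\varepsilon\le n^{-7}$.*

*(b) For the experts problem with $T\ge n^{C}$, where $C$ is a large absolute constant, the least number of shared bits that permits expected regret $T^{0.99}$ is $\Theta(\log n+\log\log T)$.*

*Proof.* Apply Observation 2.1 and Theorem 7.1 with $L=\max\{2^b,n\}$. This gives $2^b=\Omega(n/\varepsilon^2)$ in (a) and $2^b=\Omega(n\log T)$ in (b). The upper bound in (b) is Theorem 5.3.

For the upper bound in (a), choose $L$ so that Theorem 4.1 or 5.1 gives peak regret $\varepsilon T$, and round at a shared threshold. The regret analyses are unchanged, because they use only that $0$ and $1$ are rounded to themselves. For experts, spend $\log_2M$ of the $b$ bits on the row $j$; the average row has at most $L/M$ fractional queries. By Theorem 3.2(b), two runs disagree with probability at most $L2^{-b}+2\delta$. So $b=\lceil\log_2L\rceil+3$ and $\delta=1/16$ suffice. ∎

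## References

- J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.
- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- S. Ahmadi, S. Bhandari, A. Blum. Replicable online learning. arXiv:2411.13730, 2024.
- A. Blondal, H. Hatami, P. Hatami, C. Lalov, S. Tretiak. Tight list replicability bounds via a novel sphere covering theorem. COLT, 2026.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. FOCS, 2023.
- Z. Chase, B. Chornomaz, S. Moran, A. Yehudayoff. Local Borsuk–Ulam, stability, and replicability. STOC, 2024.
- L. Chen, Q. Yu, H. Lawrence, A. Karbasi. Minimax regret of switching-constrained online convex optimization: no phase transition. NeurIPS, 2020.
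- M. Chen, A. Pavan, N. V. Vinodchandran, R. Wang, L. Yang. Regret-optimal list replicable bandit learning: matching upper and lower bounds. ICLR, 2025.
- P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran. List and certificate complexities in replicable learning. arXiv:2304.02240, 2023.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
- M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning* 32, 1998.
- M. Hopkins, S. Moran. The role of randomness in stability. arXiv:2502.08007, 2025.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71, 2005.
- I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.* 39, 1991.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
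- J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, N. V. Vinodchandran. Geometry of rounding. arXiv:2211.02694, 2022.

## A Some Standard Results

**Theorem A.1** (see Pisier [1989], Chapters 2, 3, 5 and 8). *There are absolute constants $C_0\ge1$ and $\beta\in(0,1]$ such that the following hold for every norm on $\mathbb R^n$, with unit ball $\mathcal C$ and $Z$ a standard Gaussian vector.*

1. *(Figiel and Tomczak-Jaegermann; Pisier.) Some invertible matrix $A$ satisfies $\mathbb E\|AZ\|=1$ and $\mathbb E\|A^{-\top}Z\|_*\le C_0n\ell$.*
2. *(Pisier's $K$-convexity bound.) If $\psi:\mathbb R^n\to\mathbb R^n$ is measurable with $\|\psi\|_*\le1$, then the matrix $G=\mathbb E[\psi(Z)Z^\top]$ satisfies $\mathbb E\|GZ\|_*\le C_0\ell$.*
3. *(The low $M^*$ estimate of Pajor and Tomczak-Jaegermann.) Let $\mathcal K\subset\mathbb R^n$ be compact, convex and symmetric, with Gaussian width $w=\mathbb E\max_{x\in\mathcal K}x\cdot Z$. For every $k\ge1$ there is a subspace $U$ of dimension at most $k$ such that $|x|\le C_0w/\sqrt k$ on $\mathcal K\cap U^\perp$.*
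4. *(Milman's quotient of subspace theorem.) There are a subspace $E$, an integer $k\ge n/2$ and a linear map $\Pi:E\to\mathbb R^k$ with $\beta\,\mathbb B^k\subseteq\Pi(\mathcal C\cap E)\subseteq\mathbb B^k$.*

**Theorem A.2** (Hedge; see Cesa-Bianchi and Lugosi [2006]). *For costs in $[0,1]$, Hedge with prior $q$ and rate $\eta$ has expected cost at most $\min_i\big(c_{1:T}(i)+\eta^{-1}\ln(1/q_i)\big)+\eta T/8$.*

**Theorem A.3** (McDiarmid's inequality). *If $f$ is a function of $T$ independent variables, each of which can change it by at most $h$, then $\Pr[|f-\mathbb Ef|\ge\xi]\le2\exp(-2\xi^2/(Th^2))$. The case of sums is Hoeffding's inequality.*

**Theorem A.4** (Borsuk–Ulam). *Every continuous map from the unit sphere of $\mathbb R^k$ to $\mathbb R^{k-1}$ takes equal values at some pair $\pm v$.*

## B Missing Proofs

### B.1 Proof of Lemma 4.3

Fix a linear right inverse $\pi^+$ of $\pi$ on its range. For each $z_0\in\pi\mathcal B$, choose $x_0\in\mathcal B$ with $\pi x_0=z_0$. The map $z\mapsto x_0+\pi^+(z-z_0)$ is a right inverse of $\pi$, and its values have norm less than $2$ on a neighborhood of $z_0$. Finitely many of these neighborhoods cover the compact set $\pi\mathcal B$. Average the corresponding maps using a subordinate partition of unity. The result is a continuous right inverse, and by convexity its values lie in $2\mathcal B$. ∎
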